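\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{H\!}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\alp}{\bm{\alpha}}
\newcommand{\Prm}{\bm{\Theta}}
\newcommand{\del}{\bm{\delta}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\dX}{d_{\mathbf{X}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}

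\title{A Short Proof of the Error Bounds for the Low-rank Interaction with Sparse Additive Effects Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete data frames with columns of different types can be described by sparse additive effects together with a low-rank interaction. Robin, Wai, Josse, Klopp and Moulines \cite{loris} called this the LORIS model and bounded the errors of a doubly penalized estimator. Their proof uses constrained sets for the errors, concentration of suprema and two peeling arguments. In this paper, we obtain the same bounds without these tools. One convexity inequality removes the additive effects from the problem. The missing values are then handled by Markov's inequality, applied to a single supremum that contains the nuclear norm as a penalty. We make explicit two conditions on the constants without which the original statement fails. We also give a short proof of the convergence rate of the mixed coordinate gradient descent (MCGD) method of \cite{loris}.
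\end{abstract}

\section{Introduction}

Low-rank models are a standard tool for tables that mix numerical, binary and count data and have missing entries \cite{udell}. When covariates are available, one wants to estimate their effects along with the low-rank part. Robin et al.\ \cite{loris} do so by minimizing a quasi-likelihood loss with an $\ell_1$ penalty and a nuclear norm penalty. Their main result, \cite[Theorem~1]{loris}, bounds the errors on both components.

The difficulty in such a result is to pass from the observed entries to all entries. In \cite{loris} this is done once for the additive effects and once for the whole parameter. Each time, the error is placed in a constrained set, the set is cut into shells, and a concentration inequality for suprema is applied on every shell.

\paragraph{Contributions}
We show that these steps can be dropped.
\begin{itemize}
\item We state the error bounds in Section~\ref{sec:problem} and prove them in Appendices~\ref{app:stat} and~\ref{app:tech}. The main observation is that the sampling deviation, penalized by a multiple of the nuclear norm, has a nonnegative supremum whose \emph{expectation} is already of the order of the allowed failure probability. Markov's inequality therefore suffices. Apart from elementary facts, we quote only the matrix Laplace transform bound and Mirsky's inequality for singular values.
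\item We treat in Section~\ref{sec:algo} the other theorem of \cite{loris}, on the MCGD method. Its proof is reduced to one convexity inequality, taken between the two block updates.
\end{itemize}

\paragraph{Related work}
The proofs in \cite{loris} and in its companion \cite{mimi} follow \cite{klopp15,klt}, and rest on Talagrand's inequality and peeling. Peeling is still used in recent work on matrix completion with covariates \cite{imr}. The closest statements to our Lemma~\ref{lem:sampling} are the restricted strong convexity bounds with a nuclear norm tolerance in \cite[Chapter~10]{wainwright} and \cite{liuweng}, which descend from \cite{nw}. They are proved by concentration and peeling in two norms. Convexity can replace peeling \cite{vdg,acl}, but these arguments still localize the error and need a deviation inequality for a supremum.

Several of our ingredients are known. Keeping a penalty inside a supremum is the idea of offset Rademacher complexities \cite{lrs,zhang}. The replacement step in Lemma~\ref{lem:sampling} is a Bernoulli version of the two-point proof of the contraction principle \cite{lt}, in the form with an additive term given in \cite{mz}. The comparison that bounds the $\ell_1$ error comes from \cite{klt,loris}, and singular value inequalities were used in place of subspace projections in \cite{oymak}. What we add is the first moment argument for the penalized supremum, and the elimination of the additive effects before sampling is considered. We are not aware of an earlier proof along these lines.

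\paragraph{Notations:}
Matrices have size $n\times p$, and we write
\[
d=n+p,\qquad N=\max(n,p),\qquad \ell=\log(n+p).
\]
The operator, nuclear and Frobenius norms are $\norm{\cdot}$, $\norm{\cdot}_\star$ and $\norm{\cdot}_F$. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise. The map $\PO$ sets the entries outside $\Omega$ to zero, and $x_+=\max(x,0)$.

\section{Problem Formulation}
\label{sec:problem}

\paragraph{Heterogeneous Data Model}
The data frame $\bY$ has independent entries, and column $j$ comes with the link function $g_j$ of an exponential family. The target $\bM^0_{ij}$ minimizes $m\mapsto g_j(m)-m\,\EE\bY_{ij}$, so that $g_j'(\bM^0_{ij})=\EE\bY_{ij}$. We see the entries in a random set $\Omega$ independent of $\bY$, and $\omega_{ij}$ is the indicator of $(i,j)\in\Omega$. These independence conventions, and the definition used in H\ref{h:subexp} below, are implicit in \cite{loris} and are spelled out in \cite[Section~2]{mimi}.

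\paragraph{LORIS Model}
Given matrices $\bX(1),\dots,\bX(q)$, put $f(\alp)=\sum_k\alp_k\bX(k)$ and $\dX=\max_k\norm{\bX(k)}_1$. The model is
\[
\bM^0=f(\alp^0)+\Prm^0,
\]
where $\alp^0$ has $s$ nonzero coordinates and $\Prm^0$ has rank $r$.

\paragraph{Estimation Problem}
With $\cL(\bM)=\sum_{i,j}\omega_{ij}\{g_j(\bM_{ij})-\bY_{ij}\bM_{ij}\}$, the estimator is any
\begin{equation}
\label{eq:opt}
(\hat\alp,\hat\Prm)\in\underset{\norm{\alp}_\infty\le a,\ \norm{\Prm}_\infty\le a}{\operatorname{argmin}}\ \cL(f(\alp)+\Prm)+\lambda_S\norm{\alp}_1+\lambda_L\norm{\Prm}_\star .
\end{equation}

\paragraph{Statistical Guarantees}
We work under the six assumptions of \cite{loris}.

\begin{assumption}
\label{h:box}
The pair $(\alp^0,\Prm^0)$ is feasible in \eqref{eq:opt}, and $\pscal{\Prm^0}{\bX(k)}=0$ whenever $\alp^0_k\ne0$.
\end{assumption}
The orthogonality will not be used.

\begin{assumption}
\label{h:dict}
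For all $i,j,k$ we have $|\bX(k)_{ij}|\le1$ and $\sum_l|\bX(l)_{ij}|\le\nu$.
\end{assumption}
Thus $\norm{f(\alp)+\Prm}_\infty\le(1+\nu)a$ for every feasible pair.

\begin{assumption}
\label{h:gram}
There is $\kappa>0$ such that $\norm{f(\alp)}_F\ge\kappa\norm{\alp}_2$ for all $\alp\in\RR^q$.
\end{assumption}
We need only two consequences: $q\le np$, and $\kappa^2\le\norm{\bX(1)}_F^2\le\dX$.

\begin{assumption}
\label{h:cvx}
Each $g_j$ is twice differentiable, and $0<\sigma_-^2\le g_j''(x)\le\sigma_+^2$ for $|x|\le(1+\nu)a+\gamma$, where $\gamma>0$.
\end{assumption}

\begin{assumption}
\label{h:subexp}
The entries are sub-exponential: $\EE e^{z(\bY_{ij}-\EE\bY_{ij})}\le e^{\sigma_+^2z^2/2}$ for $|z|<\gamma$.
\end{assumption}
By Fatou's lemma, this also holds for $|z|=\gamma$. We put $\zeta=\min(1,\sigma_+\gamma)$.

\begin{assumption}
\label{h:sampling}
The $\omega_{ij}$ are independent, with $\pi_{ij}=\EE\omega_{ij}\ge\pi>0$.
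\end{assumption}
We write the largest row or column sum of $(\pi_{ij})$ as $\rho\pi N$. Then $\rho\ge1$, with equality when all $\pi_{ij}$ equal $\pi$.

\begin{Theorem}
\label{th:main}
Under H\ref{h:box}--\ref{h:sampling}, take a constant $C\ge6\rho/\zeta^4$ and
\[
\lambda_L=2C\sigma_+\sqrt{\pi N\ell},\qquad \lambda_S=24\,\dX\ell/\gamma .
\]
In the case $\alp^0=0$, suppose also that
\begin{equation}
\label{eq:size}
18\,\ell\ge\sigma_+^2\gamma(\gamma+4a).
\end{equation}
Then, with probability at least $1-6/d$,
\begin{equation}
\label{eq:rates}
\norm{\hat\alp-\alp^0}_2^2\le C_1\frac{s\,\dX\ell}{\kappa^2\pi},\qquad
\norm{\hat\Prm-\Prm^0}_F^2\le C_2\Big(\frac{rN}{\pi}+\frac{s\,\dX}{\pi}\Big)\ell+\frac{a^2\ell}{\pi^2},
\end{equation}
where $C_1$ and $C_2$ depend only on $a,\sigma_-,\sigma_+,\gamma$ and $C$.
\end{Theorem}

These are the bounds of \cite[Theorem~1]{loris}. There the probability is $1-9/d$, and each bound has a residual term which is at least $a^2\ell/\pi^2$, with equality when $\alp^0=0$. Our statement is more specific on two points, and Appendix~\ref{app:examples} shows that neither can be ignored.

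First, $C$ is left unspecified in \cite{loris}, and it cannot be independent of $\rho$. The noise bound in \cite[Lemma~5]{loris} already contains this dependence, and \cite[Theorem~3]{mimi} displays it. Our proof needs only $C\ge3\sqrt\rho$, except when both $\Prm^0=0$ and $\pi N<\ell/\zeta^2$.

Second, \cite{loris} imposes a lower bound on $N$ which gives $\ell\ge\sigma_+^2/\gamma^2+2\sigma_+^2\gamma a$. We need no such condition when $\alp^0\ne0$. That bound implies \eqref{eq:size} if $\gamma\le2$, and for every $\gamma$ if $\sigma_+^2/\gamma^2$ is corrected to $\sigma_+^2\gamma^2$. Without a correction, the statement is false for $\alp^0=0$ and large $\gamma$.

\section{The Mixed Coordinate Gradient Descent Method}
\label{sec:algo}

As in \cite[Section~3]{loris}, we now take the box constraints to be inactive and the loss $\cL(\alp,\Prm)=\cL(f(\alp)+\Prm)$ to be convex. Let $F_0$ be the objective in \eqref{eq:opt}, with $\lambda_S,\lambda_L>0$, and let $F^\star$ be its minimum. For $R\ge\norm{\Prm}_\star$ define
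\[
F(\alp,\Prm,R)=\cL(\alp,\Prm)+\lambda_S\norm{\alp}_1+\lambda_LR\ \ge\ F_0(\alp,\Prm).
\]

\begin{assumption}
\label{h:smooth}
The loss is $\sigma_{\Prm}$-smooth in each observed entry of $\Prm$. The gradient $\nabla_{\alp}\cL$ is $\sigma_{\alp}$-Lipschitz in $\alp$ and $\hat\sigma_{\Prm}$-Lipschitz in $\Prm$, and $\nabla_{\Prm}\cL$ is bounded on bounded sets.
\end{assumption}

\begin{assumption}
\label{h:pos}
The loss is nonnegative.
\end{assumption}

\paragraph{The Method}
Write $x_t=(\alp^t,\Prm^t,R^t)$ and $y_t=(\alp^t,\Prm^{t-1},R^{t-1})$. Here and in Appendix~\ref{app:algo}, the superscript $0$ marks the starting point, for which $R^0=\norm{\Prm^0}_\star$. Iteration $t$ has two steps.
\begin{enumerate}
\item From $x_{t-1}$, obtain $\alp^t$ by a proximal gradient step of size $\tau\le1/\sigma_{\alp}$, or by minimizing $F$ exactly in $\alp$.
\item Set $U_t=F(y_t)/\lambda_L$, and let $(\mathbf Z_t,\bar R_t)$ attain
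\[
G_t=\max_{\norm{\mathbf Z}_\star\le R\le U_t}\ \pscal{\nabla_{\Prm}\cL(y_t)}{\Prm^{t-1}-\mathbf Z}+\lambda_L(R^{t-1}-R).
\]
Put $(\Prm^t,R^t)=(1-b)(\Prm^{t-1},R^{t-1})+b(\mathbf Z_t,\bar R_t)$, where $b\in[0,1]$ maximizes $bG_t-\frac12b^2\sigma_{\Prm}\norm{\PO(\mathbf Z_t-\Prm^{t-1})}_F^2$.
\end{enumerate}

\begin{Theorem}[{\cite[Theorem~2]{loris}}]
\label{th:algo}
Under H\ref{h:smooth} and H\ref{h:pos}, let $Q_t=F(x_t)/\lambda_S$, $m_t=\norm{\nabla_{\Prm}\cL(y_t)}$, $e_0=F_0(\alp^0,\Prm^0)-F^\star$ and
\[
C(t)=\max\Big\{\frac{24Q_t^2}{\tau},\ \frac{24\hat\sigma_{\Prm}^2Q_t^2}{\sigma_{\Prm}}+\max\{6U_t(\lambda_L+m_t),\,24\sigma_{\Prm}U_t^2\}\Big\}.
\]
(i) We have $Q_t\le F(x_0)/\lambda_S$, $U_t\le F(x_0)/\lambda_L$ and $\sup_tm_t<\infty$. Hence $C(t)\le\overline C$, the constant obtained by substituting these bounds.

\noindent(ii) Let $\overline C(T)\le\overline C$ be the harmonic mean of $C(1),\dots,C(T)$. Then $F_0(\alp^T,\Prm^T)-F^\star\le\epsilon$ whenever $T\ge\overline C(T)(1/\epsilon-1/e_0)_+$.
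\end{Theorem}

\paragraph{Comparison to the Prior Analysis}
The proof in \cite{loris} introduces a second gap function for $\alp$ and transfers it from one iterate to another by means of $\hat\sigma_{\Prm}$. In Appendix~\ref{app:algo} we use the subgradient that the proximal step provides at $y_t$. No transfer is needed, and (ii) holds with the smaller constant $8Q_t^2/\tau+8\sigma_{\Prm}U_t^2+\lambda_LU_t$ in place of $C(t)$. The final recursion is the usual one for block descent \cite{bt}. Related hybrid methods are analyzed in \cite{mu,garber}.

\paragraph{Conclusion}
The LORIS error bounds follow from two comparisons of the objective, standard tail bounds and a first moment estimate. The last step uses the factor $\sqrt{\ell}$ in $\lambda_L$ to make an expectation polynomially small. As written, it does not give the logarithm-free rates obtained in \cite{liuweng} for matrix completion without covariates.

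\appendix

\section{Statistical guarantees}
\label{app:stat}

\subsection{Main result}
\label{app:main}

We may assume $d\ge7$, so that $\ell\ge1$. Write $\del=\hat\alp-\alp^0$ and $\Del=\hat\Prm-\Prm^0$. The entries of both lie in $[-2a,2a]$. Define
\[
\Lambda=\dX\Big(\frac{3\ell}{\gamma}+\frac{\sigma_+^2\gamma}{2}+2\sigma_+^2a\Big),\qquad
E=(\lambda_S+\Lambda)\norm{\del}_1,\qquad
K=\max\Big(\frac1{\sigma_-^2},\frac{4a}{\sigma_+}\Big),
\]
and $\beta=\max(\rho\pi N,\ \ell/\zeta^2)$. We prove the following explicit bound.

\begin{Theorem}
\label{th:general}
Under H\ref{h:box}--\ref{h:sampling}, let $\lambda_L\ge6\sigma_+\sqrt{\beta\ell}$ and $\lambda_S>0$. With probability at least $1-6/d$,
\[
\text{(i)}\ \ \norm{\del}_1\le4\norm{\alp^0}_1\ \text{ if }\lambda_S\ge2\Lambda,
\qquad\quad
\text{(ii)}\ \ \norm{\Del}_F^2\le\frac{16K^2r\lambda_L^2}{\pi^2}+\frac{4KE+a^2}{\pi}.
\]
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
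Suppose that \eqref{eq:size} holds and $\pi N\ge\ell/\zeta^2$. The degenerate regimes where one of these fails are treated in Appendix~\ref{app:degenerate}. Now $\beta=\rho\pi N$, so $C\ge3\sqrt\rho$ gives the condition on $\lambda_L$, and \eqref{eq:size} is exactly $\lambda_S\ge2\Lambda$. By (i),
\begin{equation}
\label{eq:l1}
\norm{\del}_1\le4as,\qquad E\le144\,a\,s\,\dX\ell/\gamma .
\end{equation}
Hence $\norm{\del}_2^2\le2a\norm{\del}_1\le8a^2s$. Since $\dX\ell/(\kappa^2\pi)\ge1$, the first bound in \eqref{eq:rates} holds with $C_1=8a^2$. By (ii), the second holds with $C_2=\max(64K^2C^2\sigma_+^2,\ 576Ka/\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}
\label{app:proof}

Let $\bW=-\nabla\cL(\bM^0)$, so that $\bW_{ij}=\omega_{ij}(\bY_{ij}-\EE\bY_{ij})$. Let $\bV$ be an auxiliary matrix independent of $\Omega$. Its entries are independent, equal to each of $1$ and $-1$ with probability $\pi_{ij}(1-\pi_{ij})$, and equal to $0$ otherwise. The next two lemmas are proved in Appendix~\ref{app:tech}.

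\begin{Lemma}
\label{lem:tails}
We have
\[
\PP\Big(\norm{\bW}_\infty>\frac{3\ell}{\gamma}+\frac{\sigma_+^2\gamma}{2}\Big)\le\frac1d,\qquad
\PP\big(\norm{\bW}>3\sigma_+\sqrt{\beta\ell}\big)\le\frac1d,\qquad
\PP\big(\norm{\bV}>6\sqrt{\beta\ell}\big)\le\frac1{d^3}.
\]
\end{Lemma}

\begin{Lemma}
\label{lem:sampling}
With probability at least $1-4/d$, every matrix $\bD$ with $\norm{\bD}_\infty\le2a$ satisfies
\[
\pi\norm{\bD}_F^2\le\norm{\PO(\bD)}_F^2+24a\sqrt{\beta\ell}\,\norm{\bD}_\star+a^2/2 .
\]
\end{Lemma}

We work on the event where both bounds on $\bW$ and the conclusion of Lemma~\ref{lem:sampling} hold. Its probability is at least $1-6/d$.

\paragraph{Removing the additive effects.}
Put $\hat\bM=f(\hat\alp)+\hat\Prm$ and $\tilde\bM=f(\alp^0)+\hat\Prm=\bM^0+\Del$. By H\ref{h:cvx}, $\norm{\nabla\cL(\tilde\bM)}_\infty\le\norm{\bW}_\infty+2\sigma_+^2a\le\Lambda/\dX$. Also $\norm{\hat\bM-\tilde\bM}_1\le\dX\norm{\del}_1$. Convexity therefore gives
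\begin{equation}
\label{eq:remove}
\cL(\hat\bM)\ge\cL(\tilde\bM)-\Lambda\norm{\del}_1 .
\end{equation}
Compare the minimizer in \eqref{eq:opt} with the feasible pair $(\alp^0,\hat\Prm)$. By \eqref{eq:remove}, $\lambda_S\norm{\hat\alp}_1\le\lambda_S\norm{\alp^0}_1+\Lambda\norm{\del}_1$. As $\norm{\hat\alp}_1\ge\norm{\del}_1-\norm{\alp^0}_1$, we get $(\lambda_S-\Lambda)\norm{\del}_1\le2\lambda_S\norm{\alp^0}_1$, which proves (i).

Comparing with $(\alp^0,\Prm^0)$ instead, and using \eqref{eq:remove} again, we get
\begin{equation}
\label{eq:compare}
\cL(\bM^0+\Del)-\cL(\bM^0)+\lambda_L\big(\norm{\Prm^0+\Del}_\star-\norm{\Prm^0}_\star\big)\le E .
\end{equation}

\paragraph{Upper bound on the observed error.}
By H\ref{h:cvx}, the difference of losses in \eqref{eq:compare} is at least $\frac12\sigma_-^2\norm{\PO(\Del)}_F^2-\pscal{\bW}{\Del}$. Mirsky's inequality \cite{mirsky} states that $\norm{\bA+\mathbf B}_\star\ge\sum_i|\mathsf s_i(\bA)-\mathsf s_i(\mathbf B)|$, where $\mathsf s_1\ge\mathsf s_2\ge\cdots$ are the singular values. Splitting this sum at $i=r$ gives
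\[
\norm{\Prm^0+\Del}_\star-\norm{\Prm^0}_\star\ge\norm{\Del}_\star-2\sum_{i\le r}\mathsf s_i(\Del)\ge\norm{\Del}_\star-2\sqrt r\,\norm{\Del}_F .
\]
Thus \eqref{eq:compare} yields
\begin{equation}
\label{eq:basic}
\tfrac12\sigma_-^2\norm{\PO(\Del)}_F^2+\lambda_L\norm{\Del}_\star\le\pscal{\bW}{\Del}+2\lambda_L\sqrt r\,\norm{\Del}_F+E .
\end{equation}
So far we have used only the bound on $\norm{\bW}_\infty$, and any $\lambda_L\ge0$ was allowed.

\paragraph{From the observed entries to all entries.}
The condition on $\lambda_L$ gives $\pscal{\bW}{\Del}\le\frac12\lambda_L\norm{\Del}_\star$ and $24a\sqrt{\beta\ell}\le K\lambda_L$. By Lemma~\ref{lem:sampling} and then \eqref{eq:basic},
\begin{align*}
\pi\norm{\Del}_F^2&\le K\big(\sigma_-^2\norm{\PO(\Del)}_F^2+\lambda_L\norm{\Del}_\star\big)+a^2/2\\
&\le4K\lambda_L\sqrt r\,\norm{\Del}_F+2KE+a^2/2 .
\end{align*}
The first term of the last line is at most $\frac\pi2\norm{\Del}_F^2+8K^2r\lambda_L^2/\pi$. Rearranging proves (ii). \qed

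\section{Technical results}
\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:tails}}

By H\ref{h:subexp} with $z=\pm\gamma$, we have $\PP(|\bW_{ij}|>t)\le2\exp(\sigma_+^2\gamma^2/2-\gamma t)$. A union bound over the $np\le d^2/4$ entries gives the first claim.

For the other two we use \cite[Theorem~3.6]{tropp}: independent random symmetric matrices $\mathbf S_k$ satisfy
\[
\PP\Big(\lambda_{\max}\Big(\sum_k\mathbf S_k\Big)\ge t\Big)\le e^{-zt}\operatorname{tr}\exp\Big(\sum_k\log\EE e^{z\mathbf S_k}\Big)
\]
for every $z>0$ at which the expectations are finite. Let $\bA$ have independent entries with $\EE e^{\pm z\bA_{ij}}\le e^{c\pi_{ij}}$. Let $\bH_{ij}$ be the $d\times d$ matrix with ones at $(i,n+j)$ and $(n+j,i)$ and zeros elsewhere, so that $\norm{\bA}=\lambda_{\max}(\sum\bA_{ij}\bH_{ij})$. The eigenvalues of $\bH_{ij}$ are $0$ and $\pm1$, whence $\log\EE e^{z\bA_{ij}\bH_{ij}}\preceq c\pi_{ij}\bH_{ij}^2$. The matrix $\sum\pi_{ij}\bH_{ij}^2$ is diagonal and lists the row and column sums of $(\pi_{ij})$. Therefore
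\begin{equation}
\label{eq:tail}
\PP(\norm{\bA}\ge t)\le d\,e^{c\beta-zt}.
\end{equation}
Put $u=\sqrt{\ell/\beta}\le\zeta$. For $\bW$, take $z=u/\sigma_+\le\gamma$. Then $\EE e^{\pm z\bW_{ij}}\le1+\pi_{ij}(e^{u^2/2}-1)\le e^{u^2\pi_{ij}}$, and \eqref{eq:tail} gives the bound $d\,e^{\ell-3\ell}=1/d$. For $\bV$, take $z=u$. Then $\EE e^{\pm z\bV_{ij}}\le1+2\pi_{ij}(\cosh u-1)\le e^{2u^2\pi_{ij}}$, and \eqref{eq:tail} gives $d\,e^{2\ell-6\ell}=d^{-3}$. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}}

Let $\cB=\{\bD:\norm{\bD}_\infty\le2a\}$ and $\mu=24a\sqrt{\beta\ell}$. Define
\[
Z=\max_{\bD\in\cB}\Big\{\sum_{i,j}(\pi_{ij}-\omega_{ij})\bD_{ij}^2-\mu\norm{\bD}_\star\Big\},\qquad
Z'=\max_{\bD\in\cB}\big\{4a\pscal{\bV}{\bD}-\mu\norm{\bD}_\star\big\}.
\]
Both are nonnegative, since $0\in\cB$. It suffices to show that $\PP(Z>a^2/2)\le4/d$.

We claim that $\EE Z\le\EE Z'$. Replace the terms $(\pi_{ij}-\omega_{ij})\bD_{ij}^2$ by $4a\bV_{ij}\bD_{ij}$ one at a time. At the step for $(i,j)$, condition on the variables at all other positions, and let $\psi(\bD)$ collect the other terms, including the penalty. Put $\theta=\pi_{ij}$ and $h(v)=\max_{\bD\in\cB}\{\psi(\bD)+4av\bD_{ij}\}$. Before the replacement, let $\bD$ and $\bD'$ be maximizers for $\omega_{ij}=0$ and $\omega_{ij}=1$, with $(i,j)$ entries $x$ and $x'$. The conditional expectation of the maximum is
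\begin{multline*}
(1-\theta)\{\psi(\bD)+\theta x^2\}+\theta\{\psi(\bD')-(1-\theta)x'^2\}\\
=(1-\theta)^2\psi(\bD)+\theta^2\psi(\bD')+\theta(1-\theta)\big[\psi(\bD)+\psi(\bD')+x^2-x'^2\big].
\end{multline*}
Since $x^2-x'^2\le4a|x-x'|$, the bracket is at most $h(1)+h(-1)$, whatever the sign of $x-x'$. Also $\psi\le h(0)$ on $\cB$. So the whole expression is at most $\EE h(\bV_{ij})$, which is the conditional expectation after the replacement. This proves the claim.

If $\norm{\bV}\le6\sqrt{\beta\ell}$, then $Z'=0$ by duality of the operator and nuclear norms. In any case $Z'\le8a^2np\le2a^2d^2$. Lemma~\ref{lem:tails} thus gives $\EE Z\le\EE Z'\le2a^2/d$, and Markov's inequality concludes. \qed

\subsection{Degenerate regimes in Theorem~\ref{th:main}}
\label{app:degenerate}

In the two regimes below, the prescribed penalties need not dominate the noise, as the proof in \cite{loris} requires. We include them so that no case of the statement is left out. We work on the event where the bound on $\norm{\bW}_\infty$ holds, so that Theorem~\ref{th:general}(i) and \eqref{eq:basic} are available for any $\lambda_L\ge0$.

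\paragraph{Bounded dimensions.}
If \eqref{eq:size} fails, then $s\ge1$ by hypothesis, and $d\le d_0=\exp(\sigma_+^2\gamma(\gamma+4a)/18)$. Hence $\norm{\del}_1\le2aq\le2anp\le a\,d_0^2\,s$. Moreover, $\lambda_S+\Lambda$ is at most a constant times $\dX\ell$. So \eqref{eq:l1} holds with other constants depending only on $a,\sigma_+,\gamma$. Condition \eqref{eq:size} was used for nothing else.

\paragraph{Very sparse sampling.}
Let $\pi N<\ell/\zeta^2$. The bound on $\del$ follows from \eqref{eq:l1} as before. If $r\ge1$, then $\norm{\Del}_F^2\le4a^2N^2\le4a^2\zeta^{-2}rN\ell/\pi$, as required.

Let $r=0$, so that $\norm{\Del}_\infty\le a$. Note that $\lambda_L/2\ge C\sigma_+\zeta\pi N$. With $z=\zeta/\sigma_+$, H\ref{h:subexp} gives $\EE e^{z|\bW_{ij}|}\le1+\pi_{ij}(2e^{1/2}-1)\le e^{3\pi_{ij}}$. The $\ell_1$ norm $J$ of any row or column of $\bW$ therefore satisfies $\EE e^{zJ}\le e^{3\rho\pi N}\le e^{z\lambda_L/2}$, and so $\EE e^{z(J-\lambda_L/2)_+}\le2$.

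Let $S$ be the sum of $(J-\lambda_L/2)_+$ over all rows and columns. The rows are independent, and so are the columns, so the Cauchy--Schwarz inequality gives $\EE e^{zS/2}\le2^{d/2}$. With probability at least $1-e^{-d}\ge1-1/d$, we thus have $S\le3d/z\le6\sigma_+\ell/(\zeta^3\pi)$.

Scale down the rows of $\bW$, and then its columns, until each has $\ell_1$ norm at most $\lambda_L/2$. This changes $\bW$ by at most $S$ in $\norm{\cdot}_1$, and by Schur's test the result has operator norm at most $\lambda_L/2$. Hence $\pscal{\bW}{\Del}\le\frac12\lambda_L\norm{\Del}_\star+aS$, and \eqref{eq:basic} gives $\norm{\Del}_\star\le2(aS+E)/\lambda_L$. Since $C\ge6/\zeta^4$,
\[
\norm{\Del}_F^2\le aN\norm{\Del}_\star\le\frac{a^2S+aE}{C\sigma_+\zeta\pi}\le\frac{a^2\ell}{\pi^2}+\frac{aE}{C\sigma_+\zeta\pi}.
\]
With \eqref{eq:l1}, this completes the proof of Theorem~\ref{th:main}. \qed

\subsection{Remarks on the statement}
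\label{app:examples}

This subsection is not used in the proofs. In the two examples, $g_j(m)=m^2/2$ and the $\bY_{ij}$ are uniform on $\{-1,1\}$. Then $\sigma_\pm=1$, every $\gamma$ is admissible, and $(\alp^0,\Prm^0)=(0,0)$. Both bounds of \cite[Theorem~1]{loris} reduce to $a^2\ell/\pi^2$.

\paragraph{The constant $C$ must depend on $\rho$.}
Take $n=p$, $a=\gamma=q=1$, and let $\bX(1)$ be the indicator of the entry $(1,1)$. Let $\pi_{11}=\pi=n^{-1/2}$, and $\pi_{ij}=1$ elsewhere. For fixed $C$, comparison with the feasible pair $(0,\bY)$ gives
\[
\tfrac12\norm{\PO(\hat\bM-\bY)}_F^2\le\lambda_L\norm{\bY}_\star\le\lambda_Ln^{3/2}=o(n^2).
\]
Hence $\norm{\hat\Prm}_F^2\ge(1-o(1))n^2$, whereas $a^2\ell/\pi^2=n\log(2n)$.

\paragraph{The size condition must be corrected when $\alp^0=0$.}
Take $n=p=20$, $\pi=1$, $a=1/\gamma$, and the canonical basis of $\RR^{n\times p}$ as dictionary. As $\gamma\to\infty$, the lower bound on $N$ required in \cite{loris} tends to $2e^2<20$, and $2a+\lambda_S\to0$. The slopes of the objective in the coordinate of $\alp$ attached to $(i,j)$ are within $2a+\lambda_S$ of $-\bY_{ij}$. For large $\gamma$, every coordinate of $\hat\alp$ is therefore $\pm a$, and $\norm{\hat\alp}_2^2=400a^2>a^2\log40$.

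\paragraph{Why the bound on $\hat\alp$ needs no curvature.}
Repeating the proof of \eqref{eq:remove} with $0$ in place of $\alp^0$, and comparing with $(0,\hat\Prm)$, gives $\lambda_S\norm{\hat\alp}_1\le(\Lambda+\sigma_+^2\nu a\,\dX)\norm{\hat\alp}_1$. For fixed $a,\nu,\sigma_+,\gamma$ and large $d$, the prescribed $\lambda_S$ thus forces $\hat\alp=0$ with probability at least $1-1/d$. The first bound in \eqref{eq:rates} should not be read as a consistency result.

\section{Proof of Theorem~\ref{th:algo}}
\label{app:algo}

The constraint $R^t\ge\norm{\Prm^t}_\star$ is preserved by convexity. Fix $t\ge1$, and let $A=F(x_{t-1})-F(y_t)$ and $B=F(y_t)-F(x_t)$ be the decreases in the two steps.

\paragraph{First block.}
There is a subgradient $v$ of $F$ in $\alp$ at $y_t$ with $\norm{v}_2^2\le2A/\tau$. For exact minimization, take $v=0$. For the proximal step, put $h=\alp^{t-1}-\alp^t$. Its optimality condition says that $w=h/\tau-\nabla_{\alp}\cL(x_{t-1})$ is a subgradient of $\lambda_S\norm{\cdot}_1$ at $\alp^t$. Hence
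\[
A\ge\pscal{\nabla_{\alp}\cL(x_{t-1})+w}{h}-\tfrac12\sigma_{\alp}\norm{h}_2^2\ge\norm{h}_2^2/(2\tau).
\]
Take $v=\nabla_{\alp}\cL(y_t)+w=h/\tau-u$, where $u=\nabla_{\alp}\cL(x_{t-1})-\nabla_{\alp}\cL(y_t)$. Gradients of smooth convex functions are cocoercive \cite[Theorem~2.1.5]{nesterov}, which here gives $\pscal{u}{h}\ge\tau\norm{u}_2^2$. So $\norm{v}_2^2\le\norm{h}_2^2/\tau^2\le2A/\tau$.

\paragraph{Second block.}
By H\ref{h:pos}, $R^{t-1}\le U_t$. Thus $G_t\ge0$ and $\norm{\mathbf Z_t-\Prm^{t-1}}_F\le2U_t$. With $H=4\sigma_{\Prm}U_t^2$, smoothness and the choice of step give $B\ge bG_t-b^2H/2$ for all $b\in[0,1]$. If $G_t<H$, the choice $b=G_t/H$ gives $G_t\le\sqrt{2HB}$. Otherwise $b=1$ gives $G_t-B\le H/2\le B$. In both cases,
\[
G_t-B\le\sqrt{2HB}.
\]

\paragraph{Statement (i).}
We have shown that $A,B\ge0$, so $F$ does not increase along the iterates. This bounds $Q_t$ and $U_t$. By H\ref{h:pos} it also bounds the iterates, and then H\ref{h:smooth} bounds $m_t$.

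\paragraph{Statement (ii).}
Let $e_t=F(x_t)-F^\star$. By H\ref{h:pos}, both $\alp^t$ and $\hat\alp$ have $\ell_1$ norm at most $Q_t$, and $\norm{\hat\Prm}_\star\le U_t$. Convexity of $F$ at $y_t$ gives $F(y_t)-F^\star\le\pscal{v}{\alp^t-\hat\alp}+G_t$. Subtracting $B$, we obtain
\[
e_t\le2Q_t\sqrt{2A/\tau}+\sqrt{2HB}.
\]
By the Cauchy--Schwarz inequality, $e_t^2\le k_t(A+B)=k_t(e_{t-1}-e_t)$, where $k_t=8Q_t^2/\tau+8\sigma_{\Prm}U_t^2$. We may assume $e_T>0$. For $t\le T$, the last inequality rearranges to
\[
\frac1{e_t}-\frac1{e_{t-1}}\ge\frac1{k_t+e_t}\ge\frac1{C(t)},
\]
because $k_t\le\frac23C(t)$ and $e_t\le\lambda_LU_t\le\frac16C(t)$. Summing over $t$ gives $1/e_T\ge1/e_0+T/\overline C(T)\ge1/\epsilon$. Finally, $F_0(\alp^T,\Prm^T)-F^\star\le e_T$. \qed

\end{document}
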